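# Private Continual Release of Light-Tailed Streams: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Perrier, Asghar and Kaafar showed that the running sum of a light-tailed stream can be released with $(\epsilon,\delta)$-differential privacy, with error governed by a high quantile of the data in place of a worst-case bound. Their proof releases an overestimate of the quantile through smooth sensitivity, and must then control the smooth sensitivity of the smooth sensitivity. We avoid both steps. A discounted maximum of the largest observations dominates the quantile, and its logarithm has small global sensitivity, so the ordinary Laplace mechanism can release it. This gives pure $\epsilon$-differential privacy. When $\delta$ is negligible, as their definition requires, it also gives their error bound with its constants. A short direct calculation covers non-negligible $\delta$ and their original mechanism.

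## I. Introduction

Transport operators, retailers and utilities publish running totals of quantities such as journey times or purchase amounts. Each contribution records an event in someone's life, and differential privacy [2] is the standard way to protect it. If each of $n$ observations lies in $[0,B]$, the binary tree algorithm [4], [5] releases the running sum with error $O(B(\log n)^{3/2}/\epsilon)$ at any given step.

Often $B$ far exceeds a typical observation. Perrier, Asghar and Kaafar [1] therefore wait for $m$ observations, privately overestimate a high quantile, and clip the stream at a multiple $T$ of that estimate. For light-tailed data, they show that $T$ replaces $B$ in the error.

The hard part of their argument is the overestimate. They start from the smooth sensitivity theorem of [6] and add an upward offset. The offset depends on the data and needs protection of its own. This leads them to apply smooth sensitivity twice and to solve for a factor by which the noise must be inflated.

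We reverse the order of operations. We first replace the quantile by an upper bound that changes by at most a factor $e^b$ when one observation changes. We then add noise to its logarithm, where the offset is a public constant. The only privacy tools needed are the Laplace mechanism and basic composition.

Theorem 1 states the result of [1], and Theorem 2 is its pure-privacy version. Section V-D deduces Theorem 1 when $\delta$ is negligible. Section V-E proves Theorem 1 without that assumption.

## II. Background

### A. The Problem

A stream is a sequence $\sigma\in[0,B]^n$, with running sum $c(\sigma,t)=\sum_{i\le t}\sigma(i)$. A mechanism with *time lag* $m$ outputs an estimate $\hat c(\sigma,t)$ at each step $t=m,\dots,n$, using only the observations received so far.

### B. Privacy Notions

Let $d$ denote Hamming distance, and call two streams *adjacent* if they are at distance one.

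**Definition 1.** A mechanism $\mathcal M$ is *$(\epsilon,\delta)$-differentially private* if
$$\Pr[\mathcal M(\sigma)\in A]\le e^\epsilon\Pr[\mathcal M(\sigma')\in A]+\delta$$
for all adjacent $\sigma,\sigma'$ and all measurable sets $A$ of output sequences. When $\delta=0$, we call it $\epsilon$-differentially private.

Write $\mathrm{Lap}(s)$ for the law with density $e^{-|x|/s}/(2s)$. We use three basic facts [2], [3].

- If a real function changes by at most $\Delta$ between adjacent streams, adding $\mathrm{Lap}(\Delta/\epsilon)$ makes it $\epsilon$-differentially private.
- An $(\epsilon_1,\delta)$-private step, followed by a step that is $\epsilon_2$-private for every outcome of the first, is $(\epsilon_1+\epsilon_2,\delta)$-private.
- Post-processing preserves privacy.

The next notion is needed to state the bound of [1]. Our mechanism does not use it.

**Definition 2** ([6]). The *local sensitivity* and the *$b$-smooth sensitivity* of a function $f$ are
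$$\mathsf{LS}(\sigma)=\sup_{d(\sigma,\sigma')=1}|f(\sigma)-f(\sigma')|,\qquad \mathsf{SS}(\sigma)=\sup_{\sigma'}e^{-b\,d(\sigma,\sigma')}\,\mathsf{LS}(\sigma').$$

### C. Statistical Notions

**Definition 3.** Let $0<p<1$. For a random variable $X$, put $x_p=\inf\{x:\Pr[X\le x]\ge1-p\}$. We call $X$ *light-tailed beyond $x_p$* if $x_p>0$ and
$$\Pr[X>x]\le e^{-\gamma x}\quad\text{for all }x\ge x_p,\qquad\text{where }\gamma=\frac{\ln(1/p)}{x_p}.$$
A *light-tailed stream* consists of independent copies of such an $X\in[0,B]$.

This assumption is used only for utility. Privacy holds for all streams.

Sort the first $m$ observations as $y_1\ge\dots\ge y_m$, and put $y_0=B$. Fix a rank $1\le k\le m$. The *empirical quantile* is $\hat x=y_k$, and $S$ denotes its $b$-smooth sensitivity. The empirical $\lambda p$-quantile of [1] corresponds to $k=\lfloor\lambda pm\rfloor$.

### D. The Binary Tree

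Let $L=\lceil\log_2(n-m)\rceil$, and assume $L\ge4$. For each $j=0,\dots,L-1$, cut the positions after $m$ into consecutive *blocks* of length $2^j$. Each position lies in at most $L$ blocks. By binary expansion, each interval $\{m+1,\dots,t\}$ with $t\le n$ is a disjoint union of at most $L$ blocks. (If its length is $2^L$, use its two halves.)

### E. The Target Bound

The public parameters are $m,k,p$, a multiplier $r\ge1$, a smoothing rate $b>0$, and a split $\epsilon=\epsilon_1+\epsilon_2$ into positive parts. There are five positive failure probabilities,
$$\beta_{\rm qt}=\Pr[\mathrm{Bin}(m,p)<k],\quad\beta_{\rm lt},\quad\beta_{\rm rt},\quad\beta_{\rm out},\quad\beta_{\rm Lap},$$
with sum $\beta\le1/2$. Put
$$g=\ln\frac1{2\beta_{\rm lt}},\qquad g'=\ln\frac1{2\beta_{\rm rt}},\qquad \ell=\ln\frac1{\beta_{\rm Lap}},$$
$$\alpha_{\rm out}=\frac{x_p}{\ln(1/p)}\left(\sqrt{np^r}+\sqrt{\ln\frac1{\beta_{\rm out}}}\right)^2 .$$

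The main result of [1] is not displayed there as a theorem. We assemble it from the privacy claim, the threshold bound with Laplace noise, and the light-tailed error bound in Sections III–V of that paper.

**Theorem 1** (Perrier, Asghar and Kaafar). *Let $a=\epsilon_1/2\le1$, $0<\delta\le1/e$ and $b\le a/\ln(1/\delta)$, with $(e^b-1)g<a$. Define*
$$\kappa=\left(1-\frac{(e^b-1)g}{a}\right)^{-1},\qquad \tau_{\max}=\hat x+\frac{\kappa S}{a}(g+g').$$
*Suppose that $\epsilon_2\ge\epsilon/L$ and $\ell\le L$. There is an $(\epsilon,\delta)$-differentially private mechanism with time lag $m$ such that, for every light-tailed stream and each $t\in\{m,\dots,n\}$, with probability at least $1-\beta$,*
$$|\hat c(\sigma,t)-c(\sigma,t)|\le\frac{r\,\tau_{\max}}{\epsilon}\,L^{3/2}\sqrt{8\ell}+\alpha_{\rm out}.\tag{1}$$

The conditions $a\le1$ and $\delta\le1/e$ quantify the convention in [1] that the privacy parameters are small. The conditions on $\epsilon_2$ and $\ell$ are not stated there, but hold for all the tabulated parameter choices. Some such conditions are needed. The noise released at time $m$ exceeds $T\ell/\epsilon_2$ in absolute value with probability $\beta_{\rm Lap}$, so the first summand of (1) cannot bound it as $\epsilon_2\to0$ or $\ell\to\infty$. Theorem 2 needs none of these four conditions.

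## III. Overview of the Mechanism

### A. The Construction

Define the *discounted maximum*
$$U=\max_{0\le i\le k}e^{-b(k-i)}\,y_i .$$
The term $i=k$ gives $U\ge\hat x$, and the term $i=0$ gives $U>0$. Our threshold is
$$\tau=U\exp\left(\frac b{\epsilon_1}(Z+g)\right),\qquad Z\sim\mathrm{Lap}(1).\tag{2}$$
The remaining steps follow [1]. All noise variables are drawn independently.

> **Mechanism 1.**
> 1. Compute $\tau$ from the first $m$ observations, and set $T=r\tau$.
> 2. Replace every observation $x$, including the first $m$, by $\min\{x,T\}$.
> 3. Add $\mathrm{Lap}(T/\epsilon_2)$ to the sum of the first $m$ clipped observations.
> 4. As each block is completed, add $\mathrm{Lap}(TL/\epsilon)$ to its clipped sum.
> 5. At time $t$, output the value from Step 3 plus the noisy sums of the at most $L$ blocks that make up $\{m+1,\dots,t\}$.

**Theorem 2.** *Mechanism 1 with threshold (2) is $\epsilon$-differentially private. Let $\rho=e^{b(g+g')/\epsilon_1}$. For every light-tailed stream and each $t\in\{m,\dots,n\}$, with probability at least $1-\beta$, both*
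$$x_p\le\hat x\le\tau\le\rho U\le\rho(\hat x+S)$$
*and*
$$|\hat c(\sigma,t)-c(\sigma,t)|\le r\tau\max\left\{\frac L\epsilon,\frac1{\epsilon_2}\right\}\sqrt{7\ell\max\{L,\ell\}}+\alpha_{\rm out}.\tag{3}$$

### B. Privacy

**Proposition 1.** *If $\tau$ is $(\epsilon_1,\delta)$-differentially private for some $\delta\ge0$, then Mechanism 1 is $(\epsilon,\delta)$-differentially private.*

*Proof.* By post-processing, we may regard $\tau$ and all the noisy sums as the output. Given $\tau$, changing one observation changes its clipped value by at most $T$. A change among the first $m$ observations costs $(\epsilon_1,\delta)$ in Step 1, costs $\epsilon_2$ in Step 3, and costs nothing in Step 4. A later change affects only the at most $L$ blocks containing it, at a cost of $\epsilon/L$ each. ∎

## IV. Releasing the Threshold

### A. Underestimating the Quantile

The event $\hat x<x_p$ means that fewer than $k$ of the first $m$ observations are at least $x_p$. Since $\Pr[X\ge x_p]\ge p$,
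$$\Pr[\hat x<x_p]\le\beta_{\rm qt}.\tag{4}$$

### B. Privacy on the Logarithmic Scale

**Proposition 2.** *The threshold (2) is $\epsilon_1$-differentially private. For every stream, $U\le\tau\le\rho U$ with probability $1-\beta_{\rm lt}-\beta_{\rm rt}$.*

*Proof.* Let $y_i'$ and $U'$ be computed from an adjacent stream. Changing one observation shifts ranks by at most one, so $y'_i\le y_{i-1}$ for $i\ge1$. Hence, for $1\le i\le k$,
$$e^{-b(k-i)}y'_i\le e^b\cdot e^{-b(k-(i-1))}y_{i-1}\le e^bU.$$
The terms with $i=0$ agree, so $U'\le e^bU$. By symmetry, $|\ln U-\ln U'|\le b$. Thus $\ln\tau$ is the Laplace mechanism applied to $\ln U$, plus a public constant.

Finally, $U\le\tau\le\rho U$ exactly when $-g\le Z\le g'$. The two excluded tails have probabilities $e^{-g}/2=\beta_{\rm lt}$ and $e^{-g'}/2=\beta_{\rm rt}$. ∎

### C. Size of the Threshold

**Proposition 3.** *For every stream, $U\le\hat x+S$.*

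*Proof.* Fix $0\le i<k$, and raise the $k-i-1$ observations $y_{i+1},\dots,y_{k-1}$ to $B$. The $k$th largest value is still $y_k$. Raising $y_k$ to $B$ as well changes it to $y_i$. Definition 2 therefore gives $S\ge e^{-b(k-i-1)}(y_i-y_k)$, and so
$$e^{-b(k-i)}y_i\le y_k+e^{-b(k-i)}(y_i-y_k)\le\hat x+S.$$
The remaining term of $U$ is $\hat x$ itself. ∎

## V. Analysis of the Error

### A. Error from Outliers

If $\tau\ge x_p$, clipping reduces every running sum by at most
$$Y=\sum_{i=1}^n\max\{\sigma(i)-rx_p,\,0\}.$$
The definition of $Y$ does not involve $\tau$, so its summands are independent. We bound it by the Chernoff calculation used in [1].

**Proposition 4.** *For a light-tailed stream, $\Pr[Y>\alpha_{\rm out}]\le\beta_{\rm out}$.*

*Proof.* Each summand $R$ satisfies $\Pr[\gamma R>x]\le p^re^{-x}$ for $x\ge0$. So for $0<\theta<1$,
$$\mathbb E\,e^{\theta\gamma R}\le1+\int_0^\infty\theta e^{\theta x}p^re^{-x}\,dx\le\exp\left(\frac{p^r\theta}{1-\theta}\right).$$
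Put $u=\sqrt{np^r}$, $v=\sqrt{\ln(1/\beta_{\rm out})}$ and $\theta=v/(u+v)$. Since $\gamma\alpha_{\rm out}=(u+v)^2$, Markov's inequality gives
$$\Pr[Y>\alpha_{\rm out}]\le\exp\left(\frac{u^2\theta}{1-\theta}-\theta(u+v)^2\right)=e^{uv-v(u+v)}=\beta_{\rm out}.\qquad∎$$

### B. Error from Noise

A bound of the following type underlies [5]. We include a proof to obtain the constant.

**Proposition 5.** *Let $K\ge\max\{4,\ell\}$, and let $W$ be a sum of at most $K+1$ independent Laplace variables with scales $s_i\le1$. Then $\Pr[|W|>\sqrt{7K\ell}\,]\le e^{-\ell}$.*

*Proof.* A Laplace variable is a Gaussian with exponentially distributed variance [11]. Precisely, $W$ has the law of $\sqrt{2V}\,G$ with $V=\sum_is_i^2E_i$, where $G$ is standard normal, the $E_i$ are unit exponentials, and all are independent. Indeed, both laws have characteristic function $\prod_i(1+s_i^2\xi^2)^{-1}$.

Put $w=\sqrt{7K\ell}$ and $\theta=\sqrt{\ell/(2K)}$. The Gaussian bound $\Pr[|G|>x]\le e^{-x^2/2}$ and the AM–GM inequality give
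$$\Pr[|W|>w]\le\mathbb E\,e^{-w^2/(4V)}\le\mathbb E\,e^{\theta^2V-\theta w}\le(1-\theta^2)^{-(K+1)}e^{-\theta w}.$$
As $\theta^2\le1/2$, we have $1-\theta^2\ge4^{-\theta^2}$. The logarithm of the right side is therefore at most $\ell\left(\tfrac54\ln2-\sqrt{7/2}\right)<-\ell$. ∎

### C. Total Error

*Proof of Theorem 2.* Privacy follows from Propositions 1 and 2. By (4) and Propositions 2 and 3, the stated bounds on $\tau$ fail with probability at most $\beta_{\rm qt}+\beta_{\rm lt}+\beta_{\rm rt}$. When they hold, the clipping error is at most $Y$, and $Y>\alpha_{\rm out}$ has probability at most $\beta_{\rm out}$.

Given $\tau$, the noise at time $t$ is a sum of at most $L+1$ independent Laplace variables of scale at most $r\tau\max\{L/\epsilon,1/\epsilon_2\}$. By Proposition 5 with $K=\max\{L,\ell\}$, its absolute value exceeds the first summand of (3) with probability at most $\beta_{\rm Lap}$. A union bound completes the proof. ∎

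For the asymptotic form, take $r=\max\{1,\ln n/\ln(1/p)\}$ and $\epsilon_2\ge\epsilon/L$. Then $np^r\le1$, and $\tau\ge x_p$ implies $x_p/\ln(1/p)\le T/\ln n$. For fixed failure probabilities and $\epsilon=O(1)$, the error is thus
$$O\big(T(\log n)^{3/2}/\epsilon\big).$$
This is the improvement announced in [1]: the clipping level $T=r\tau$ replaces $B$.

### D. Recovering the Original Bound

Assume the hypotheses of Theorem 1. Since $\beta_{\rm lt}+\beta_{\rm rt}\le1/2$, we have $g+g'\ge\ln4>a$. Also $\kappa\ge1$, so $\hat x+S\le\tau_{\max}$. Theorem 2 therefore gives error at most
$$\frac{r\,\tau_{\max}}{\epsilon}L^{3/2}\sqrt{7\rho^2\ell}+\alpha_{\rm out},\qquad\text{where}\quad\rho^2\le\exp\left(\frac{g+g'}{\ln(1/\delta)}\right).$$

If $\delta\le(4\beta_{\rm lt}\beta_{\rm rt})^8$, then $7\rho^2\le7e^{1/8}<8$. This proves (1), with pure privacy.

The privacy definition of [1] requires $\delta$ to be negligible in $n$. The condition above then holds for all large $n$, provided $\beta_{\rm lt}$ and $\beta_{\rm rt}$ are at least inverse polynomial. Under the weaker condition $\delta\le\min\{\beta_{\rm lt},\beta_{\rm rt}\}$, we have $\rho\le e$, so threshold (2) still attains (1) within a factor $e$.

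### E. The Original Threshold

The experiments in [1] use $\delta=2^{-20}$, for which the previous subsection gives (1) only up to a constant factor. To obtain (1) exactly for every $\delta$ in Theorem 1, we can use the threshold of [1] itself:
$$\tau=\hat x+s(Z+g),\qquad s=\kappa S/a.\tag{5}$$
If this is nonpositive, the mechanism outputs zeros. Here too, no second application of smooth sensitivity is needed. One comparison of Laplace densities, of the kind made in [6] and [7], is enough.

*Proof of Theorem 1.* When $-g\le Z\le g'$, threshold (5) lies in $[\hat x,\tau_{\max}]$. The union bound of Section V-C then gives (3) for this $\tau$, and hence (1). By Proposition 1, it remains to show that (5) is $(2a,\delta)$-differentially private.

The threshold is Laplace with scale $s>0$ and centre $\mu=\hat x+gs$. Let $\hat x',S',s',\mu'$ be computed from an adjacent stream. Definition 2 shows that $|\hat x-\hat x'|\le S'$ and that $u=\ln(s/s')$ lies in $[-b,b]$. Therefore
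$$|\mu-\mu'|\le\big(a/\kappa+g(e^b-1)\big)s'=as'.$$
At the point $\mu+sz$, the logarithm of the ratio of the two densities is
$$-u-|z|+\frac{|\mu-\mu'+sz|}{s'}\le a-u+(e^u-1)|z|.$$

Let $D=\ln(1/\delta)\ge1$, and suppose $|z|\le D$. If $u\le0$, the right side is at most $a+b\le2a$. If $u>0$, then $u\le uD\le a\le1$ and $e^u-1\le u+u^2$, so it is at most $a+uD+u(uD-1)\le2a$. The remaining event $|Z|>D$ has probability $\delta$. ∎

## VI. Choosing the Time Lag

This section is not needed for either theorem. In [1], the lag is selected heuristically. The explicit form of $U$ yields a provable choice.

**Proposition 6.** *Let $p\le1/30$, $k=\lceil pm/2\rceil$ and $m\ge\frac4{bp}\ln(B/x_p)$. For a light-tailed stream, $\beta_{\rm qt}\le e^{-pm/8}$ and $\Pr[U>2x_p]\le e^{-pm/4}$.*

*Proof.* The first claim is the Chernoff bound for a binomial variable falling below half its mean. For the second, let $j=\lceil k/2\rceil\ge pm/4$. The terms of $U$ with $i<j$ are at most $Be^{-bk/2}\le x_p$, and the others are at most $y_j$. Each observation exceeds $2x_p$ with probability at most $p^2$, so
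$$\Pr[y_j>2x_p]\le\binom mjp^{2j}\le(4ep)^j\le e^{-j}.\qquad∎$$

For example, take $b=\epsilon_1/(g+g')$, so that $\rho=e$. A lag of at least $\frac{4(g+g')}{p\epsilon_1}\ln(B/x_p)$ then gives $x_p\le\tau\le2e\,x_p$, except with probability at most $\beta_{\rm lt}+\beta_{\rm rt}+2e^{-pm/8}$.

## VII. Related Work

The problem, the light-tail model, the plan of clipping after a lag, and the outlier calculation are due to Perrier, Asghar and Kaafar [1]. The tree is due to Dwork, Naor, Pitassi and Rothblum [4] and to Chan, Shi and Song [5].

Exponential discounting by Hamming distance comes from Nissim, Raskhodnikova and Smith [6]. On the logarithmic scale it is a Lipschitz envelope in the manner of McShane [10]. The fact that the logarithm of a smooth bound has small global sensitivity has been used to release sensitivity bounds, by Redberg, Zhu and Wang [8] and by Ghazi, Hu, Kumar and Manurangsi [9]. Our step is to apply this device to the quantile itself rather than to its sensitivity, and to show through Proposition 3 that this recovers the bound of [1].

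Other private clipping rules have appeared since [1]. Wang et al. [12] obtain pure privacy by selecting a threshold from a finite set, with a score that approximates the error, and evaluate the result experimentally. Dong and Yi [13] and Durfee [14] search a geometric grid with the sparse vector technique. Dong, Luo and Yi [15] give instance-specific guarantees for continual sums under user-level privacy. To our knowledge, none of these works derives (1). Threshold (2) needs no grid, selection procedure or sparse vector analysis.

## VIII. Conclusion

Clipping requires an upper bound on a quantile, accurate up to a small factor. The discounted maximum is such a bound, and one use of the Laplace mechanism on its logarithm makes it private. Together with two tail estimates, this gives a short proof of the continual release guarantee for light-tailed streams, with pure differential privacy.
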